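\documentclass[a4paper,12pt]{article}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage{amsthm,amsmath,amssymb,fullpage}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{asmp}{Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\prob}{\mathsf{P}}
\newcommand{\nm}{\mathsf{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{The price of learning the prior in variable selection:\\ a sharp oracle inequality and a zero--one law\\ for every design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Correlation-adaptive priors let the data decide how collinear predictors should be treated. We determine what this decision costs in exact variable selection. Let $2u$ be the smallest distance, in noise units, between mean responses with different signed supports. Suppose that, on noisier data with $u_0$ in place of $u$, at least one of $K$ competing procedures finds the true signed support with probability $e^{-L}$ or more. We prove that a single procedure then finds it with high probability once $u$ exceeds $\{(u_0+\sqrt L)^2+\log K\}^{1/2}$ by a large absolute constant. This holds for every design and at each coefficient vector separately, and neither the threshold nor the error exponent can be improved to first order. Consequently, when $u^2\asymp\log p$, choosing among $p^{o(1)}$ priors is asymptotically free. Moreover, the minimax selection probability obeys a zero--one law for every design and every structured class. The mode of a hierarchical posterior has a corresponding oracle property, whereas marginal maximum likelihood and the median probability model can fail with two priors. For stationary designs with clustered signals, we find the exact recovery boundary for each signal and attain it adaptively in polynomial time.
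\end{abstract}

\section{Introduction}
\label{s:intro}

Suppose that a response vector $Y\in\RR^n$ follows the Gaussian linear model
\[ Y=X\beta+\eps,\qquad \eps\sim\nm(0,\sigma^2I), \]
with an $n\times p$ design $X$, a sparse coefficient vector $\beta$, and a known $\sigma$. The number of predictors may far exceed $n$, and they may be strongly correlated. The goal is to identify the non-zero coefficients together with their signs.

There is no agreement on how a prior should treat correlated predictors. Dilution priors discourage their joint inclusion \citep{george}, graph-based priors can encourage it \citep{lizhang}, and the powered correlation prior of \citet{kbg} does either, according to the sign of a parameter $\lambda$. Building on \citet{mmw}, \citet{ecap} brought the last idea to high dimensions. Their empirical correlation-adaptive prior (ECAP) estimates $\lambda$ by marginal likelihood and selects variables well in simulations. Their theory holds $\lambda$ fixed and shows that the usual rates are retained. It leaves open the questions that motivate the method: can one data set teach us the prior well enough to select as if the best prior were known, and how much is gained by doing so?

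Existing selection theory does not answer these questions. Sharp recovery boundaries are known for unstructured supports under orthogonal designs and designs with a sparse or sparsifiable Gram matrix \citep{butucea,jzz,kjf}. For more general designs there are necessary conditions and sufficient conditions that do not identify the leading constant \citep{wainwright,gzf,rtz,gaoaragam}. Sufficient conditions that benefit from prior structure are given by \citet{rrz} and \citet{zly}.

Our main result, Theorem~\ref{thm:main}, turns any procedure that produces a list of candidate models, and includes the truth only occasionally, into one that selects the truth with high probability. It gives the exact worst-case cost of this conversion in signal-to-noise ratio, and it assumes nothing about the design beyond identifiability. Taking the list to be the models selected under different priors gives the price of learning the prior. Taking a list of length one shows that exact selection always passes from nearly impossible to nearly certain in a window of bounded width.

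The closest earlier result that we know is in coding theory. \citet{tz} proved a bounded-width threshold for nearest-neighbor decoding of a finite set of points in Gaussian noise; see \citet{psw} for a related passage from list decoding to unique decoding in discrete channels. Their argument uses the shape of the Voronoi cells, and does not cover unknown coefficient values or arbitrary procedures. For composite convex hypotheses, \citet{gjn} combine optimal pairwise tests. Applied to $K$ candidates, their bound requires $u^2>2\log K$, while we show that $u^2>\log K$ is enough. Choosing among models on held-out data is an old idea \citep{wr}, as is splitting a Gaussian observation by added noise \citep{nemirovski,ry}. Our proof also borrows the functional of \citet{gallager}, the continuous-time view of the posterior used in stochastic localization \citep{eldan}, and the use of reverse hypercontractivity for converse theorems by \citet{lhv}.

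Section~\ref{s:model} describes the construction and a motivating example. Section~\ref{s:theory} contains the oracle inequality, the zero--one law, and the result for hierarchical Bayes. Section~\ref{s:comp} treats computation, continuous hyperparameters, and the failure of plug-in rules. Section~\ref{s:stationary} gives the explicit boundary for stationary designs. The proofs are collected in the Appendix.

\section{Model specification}
\label{s:model}

\subsection{The parameter space}

Fix $b>0$ and a collection $\Z\subseteq\{-1,0,1\}^p$ of {\em signed configurations}. For $z\in\Z$ put
\[ B_z=\{\beta:\sgn\beta=z,\ |\beta_j|\ge b\text{ whenever }z_j\ne0\},\qquad B=\bigcup_{z\in\Z}B_z. \]
The set $XB_z$ of mean responses is a convex polyhedron. Let $d(z,z')$ be the Euclidean distance between $XB_z$ and $XB_{z'}$. Given a number $d>0$ with $d\le d(z,z')$ for all $z\ne z'$, we call
\[ u=d/(2\sigma) \]
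the {\em level} of the data, and write $\prob_{\beta,u}$ for their law. Level zero means that there are no data. A {\em selector} is a possibly randomized estimator of $\sgn\beta$.

Data can be moved to any lower level by adding noise. They can also be split. For $\tau\in(0,1)$ and an independent $\zeta\sim\nm(0,\sigma^2I)$, the vectors
\begin{equation}
\label{eq:split}
Y_1=Y+\sqrt{(1-\tau)/\tau}\,\zeta,\qquad Y_2=Y-\sqrt{\tau/(1-\tau)}\,\zeta
\end{equation}
are independent observations of $X\beta$ at levels $u_1$ and $u_2$, where $u_1^2=\tau u^2$ and $u_2^2=(1-\tau)u^2$. Thus $u^2$ plays the role of a sample size.

\subsection{The empirical prior}
\label{ss:prior}

A {\em $K$-list} is a possibly randomized map $\LL$ from data to subsets of $\Z$ with at most $K$ elements. It might contain the ECAP selections over a grid of $\lambda$, the signed supports on a lasso path, or the output of $K$ unrelated methods. The list contains $\sgn\beta$ exactly when an oracle who sees both $\beta$ and the data can tune these methods correctly.

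Suppose that the list is designed for data at level $u_0<u$. Split $Y$ as in \eqref{eq:split} with $u_1>u_0$, and let $Y_0$ be $Y_1$ with enough further noise to bring it to level $u_0$. Averaging over this further noise gives the empirical prior weights
\begin{equation}
\label{eq:prior}
q(z)=K^{-1}\prob\{z\in\LL(Y_0)\mid Y_1\},\qquad z\in\Z,
\end{equation}
whose sum is at most one. We then apply to $Y_2$ a minimax rule for a loss that charges a power of $q(z)$ for missing the configuration $z$. The rule is supplied by Lemma~\ref{lem:test}, and the power and $u_1$ are specified in Appendix~\ref{ss:proofmain}.

\subsection{A motivating example}
\label{ss:example}

Let the rows of $X$ be independent centered Gaussian vectors with covariances $\rho^{|i-j|}$, where $0<\rho<1$ and $\log p\ll n\le p$. Let $\beta$ consist of a fixed number of widely separated runs of length $m\ge3$, in which every coefficient equals $c\,\sigma(2n^{-1}\log p)^{1/2}$ for some $c>0$. Best subset selection fails, even when it is told the model size, if
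\begin{equation}
\label{eq:bss}
c^2<(1+\rho^2)/(1-\rho^2).
\end{equation}
In the same range, the ECAP posterior with fixed $\lambda$ gives vanishing mass to the truth; see Appendix~\ref{ss:proofexample}. The selector of Section~\ref{s:stationary} is not told $\rho$, $m$, $c$, or that the signals come in runs. It succeeds if
\[ c^2>\Bigl(\sum_{i,j=1}^m\rho^{|i-j|}\Bigr)^{-1}. \]
The first two simulations of \citet{ecap} use $\rho=0.8$ and $m=5$. For these values, the two bounds differ by a factor of about $82$ in sample size. This is an asymptotic comparison, but it shows that adaptation can matter at first order.

\section{Variable selection properties}
\label{s:theory}

\subsection{Setup and assumptions}

The results of this section need only one assumption.

\begin{asmp}
\label{asmp:sep}
$d(z,z')\ge d>0$ for all distinct $z,z'\in\Z$.
\end{asmp}

If $d$ is the smallest of these distances, every selector has maximal error at least $\Phi(-u)$ on $B$. So $u\to\infty$ is necessary for uniform consistency, even when only the two closest configurations are in contention.

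For example, let $\Z$ contain all configurations of size at most $s$, and let $\ell$ be the least eigenvalue of $n^{-1}X_S^\top X_S$ over $|S|\le2s$. Then $d^2=n\ell b^2$ is a valid choice, and the customary beta-min scaling corresponds to $u^2\asymp\log p$. No eigenvalue bound is imposed below, and configurations that are poorly identified may be left out of $\Z$.

In this example, least squares on the true support gets all signs right with probability at least $1-se^{-2u^2}$, so the signs are often a minor matter. They cannot be dropped from the general theory, however. Take $X=I$ and $b^2=\sigma^2p^{-1/2}$, and consider deciding between $\beta=0$ and $\beta\in\{-b,b\}^p$. There are two supports, at distance $p^{1/4}\sigma$. Yet no test is consistent, since the likelihood ratio for uniform signs has second moment $\cosh(p^{-1/2})^p\le e^{1/2}$.

\subsection{The oracle inequality}

For $u\ge r\ge0$ define
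\[ E(u,r)=\begin{cases}(u-r)^2&\text{if }u\le2r,\\ u^2/2-r^2&\text{if }u>2r.\end{cases} \]
In both cases $E(u,r)\ge(u-r)^2/2$.

\begin{thm}
\label{thm:main}
Under Assumption~\ref{asmp:sep}, let $\LL$ be any $K$-list, let $u_0\ge0$ and $L>0$, and put
\begin{equation}
\label{eq:r}
A=\bigl\{\beta\in B:\prob_{\beta,u_0}(\sgn\beta\in\LL)\ge e^{-L}\bigr\},\qquad r=\bigl\{(u_0+\sqrt L)^2+\log K\bigr\}^{1/2}.
\end{equation}
For each $u>r$, there is a selector $\hat z$ such that
\[ \prob_{\beta,u}(\hat z\ne\sgn\beta)\le3e^{-E(u,r)}\qquad\text{for every }\beta\in A. \]
\end{thm}

\begin{proof}
See Appendix~\ref{ss:proofmain}.
\end{proof}

The bound does not involve $n$, $p$, the sparsity, or the number of configurations. Not knowing which of $K$ procedures to use adds $\log K$ to the required $u^2$. Having procedures that succeed only with probability $e^{-L}$ adds $\sqrt L$ to $u_0$. Both costs are exact, simultaneously.

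\begin{prop}
\label{prop:sharp}
Fix $a_0,a_2\ge0$ and $a_1,a>0$, and let $t\to\infty$. There are designs and lists with $u_0=a_0t$, $L\sim a_1^2t^2$, $\log K=a_2t^2+O(1)$ and $A=B$, for which the minimax error over $B$ at level $u=at$ tends to one if $\lim u/r<1$, and equals $\exp\{-E(u,r)+o(t^2)\}$ if $\lim u/r>1$.
\end{prop}

\begin{proof}
See Appendix~\ref{ss:proofmain}.
\end{proof}

So the choice among $K$ priors is free to first order, for all designs, precisely when $\log K=o(u^2)$. Under the customary scaling this means $K=p^{o(1)}$. In particular, one method can match all of its competitors at once.

\begin{cor}
\label{cor:best}
Consider a sequence of problems satisfying Assumption~\ref{asmp:sep} with $u\to\infty$, and any countable family of selection methods. There is a single sequence of selectors that is consistent at every sequence $\beta\in B$ with the following property: for some rational $\delta>0$, some method in the family has success probability bounded away from zero at noise standard deviation $(1+\delta)\sigma$.
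\end{cor}

\begin{proof}
Take $u_0=u-3\sqrt u$, $L=u$ and $K=\lfloor u\rfloor$, so that $u-r\ge\sqrt u$ for large $u$. Enumerate the pairs consisting of a method and a rational $\delta$. Form the list by running, after adding the appropriate noise, those of the first $K$ pairs for which $u/(1+\delta)\le u_0$. Each fixed pair is eventually included, so Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{A zero--one law}

Let $\Theta$ be any non-empty subset of $B$. It may require, for instance, that correlated predictors enter together, that they never do, or that their coefficients are close. The minimax success probability is
\[ \psi_\Theta(u)=\sup_{\hat z}\inf_{\beta\in\Theta}\prob_{\beta,u}(\hat z=\sgn\beta). \]

\begin{thm}
\label{thm:zeroone}
Under Assumption~\ref{asmp:sep}, each $\Theta$ has a critical level $u^\star=u^\star(\Theta)$ such that
\[ \psi_\Theta(u)\le e^{-(u^\star-u)^2}\quad\text{for }u\le u^\star,\qquad \psi_\Theta(u)\ge1-3e^{-E(u,u^\star)}\quad\text{for }u>u^\star. \]
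Moreover, for any $\Theta_1,\ldots,\Theta_K$,
\[ u^\star\Bigl(\bigcup_k\Theta_k\Bigr)\le\Bigl[\bigl\{\max_ku^\star(\Theta_k)+3\bigr\}^2+\log K\Bigr]^{1/2}+3. \]
\end{thm}

\begin{proof}
See Appendix~\ref{ss:proofzeroone}.
\end{proof}

Whenever $u^\star\to\infty$, a vanishing relative change in the noise level takes the success probability from zero to one. A sharp recovery boundary therefore exists even for designs and classes where it cannot be computed. The second statement says that not knowing which structure holds leaves this boundary unchanged to first order, provided $\log K=o(u^{\star2})$.

\subsection{Hierarchical Bayes}

A Bayesian would put a hyperprior on $\lambda$ and would not split the data. The next result shows that this works too, provided the summary is the posterior mode. For a prior $\Pi$ on $\RR^p$, let $\hat z_\Pi$ be a most probable value of $\sgn\beta$ under the ordinary posterior.

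\begin{thm}
\label{thm:bayes}
In the setting of Theorem~\ref{thm:main}, put $x=u-r$ and $\delta=3e^{-x^2/8}+(\pi ux)^{-1/2}$. Every prior $\Pi$ satisfies
\begin{equation}
\label{eq:bayes}
\int_A\prob_{\beta,u}(\hat z_\Pi\ne\sgn\beta)\,\Pi(d\beta)\le\delta+2\Pi(B^c).
\end{equation}
In particular, let $\Pi=\sum_{k=1}^Kw_k\Pi_k$. When $\beta\sim\Pi_k$, let $e_k$ be the error probability of the oracle $\hat z_{\Pi_k}$ at level $u_0$, and $\hat e_k$ that of $\hat z_\Pi$ at level $u$. Then
\begin{equation}
\label{eq:hier}
\sum_kw_k(\hat e_k-e_k)_+\le e^{-L}+\delta+3\Pi(B^c).
\end{equation}
\end{thm}

\begin{proof}
See Appendix~\ref{ss:proofbayes}.
\end{proof}

The posterior mode is optimal on average by definition. Inequality \eqref{eq:bayes} says more: outside a set of small prior mass, the mode succeeds wherever a given competitor has an appreciable chance at a slightly lower level. If $u\to\infty$, $\log K=o(u^2)$ and $\Pi(B^c)\to0$, we can take $x=\sqrt L=\sqrt u$ in \eqref{eq:hier}. Then $u_0/u\to1$ and the right side vanishes. It does not matter if recovery is impossible under many of the candidate priors.

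\section{Implementation details}
\label{s:comp}

\subsection{Search over the list}
\label{ss:tournament}

We do not know an efficient algorithm for the rule in Theorem~\ref{thm:main}. If the list already contains the truth with high probability and $\log K=o(u^2)$, the pairwise tests of \citet{gjn} are a sufficient substitute.

Split the data with $u_1=u_0$ and compute the list from $Y_1$. For each pair $z,z'$ in the list, find a closest pair of points in $XB_z$ and $XB_{z'}$ by quadratic programming. The winner of the pair is the configuration whose point is nearer to $Y_2$. Report the configuration that wins all of its comparisons, if there is one.

By convexity, each polyhedron lies at distance at least $d(z,z')/2$ from the bisecting hyperplane. So, if the true configuration $z$ is in the list, this {\em tournament} errs with conditional probability at most
\begin{equation}
\label{eq:tournament}
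\sum_{z'\in\LL\setminus\{z\}}\exp\Bigl\{-\frac{(u^2-u_0^2)\,d(z,z')^2}{2d^2}\Bigr\}\le Ke^{-(u^2-u_0^2)/2}.
\end{equation}
Running it requires the splitting fraction $\tau$, but not the value of $d$.

\subsection{Choice of tuning parameters}

A grid that approximates all the posteriors of a $k$-parameter family may need a power of $s$ points in each direction. Then $\log K$ is not negligible when $s$ is a power of $p$. For hyperparameters in the configuration prior, this cost can be avoided.

Let $h(z,z')$ count the coordinates at which $z$ and $z'$ differ. Consider posteriors of the form
\[ \pi_\lambda(z\mid y)\propto e^{\langle\lambda,T(z)\rangle}m(y,z),\qquad z\in\Z,\quad\lambda\in[-\Lambda,\Lambda]^k, \]
where $\Lambda>0$ and $m$ is any positive function. Power likelihoods and data-centered priors for the coefficients are allowed.

\begin{asmp}
\label{asmp:lip}
$d(z,z')^2\ge d^2h(z,z')$ and $\|T(z)-T(z')\|_1\le h(z,z')$ for all $z,z'\in\Z$.
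\end{asmp}

The first condition holds with $d^2=n\ell b^2$. If the columns have squared norm $n$ and $0<\ell<1$, the second holds for $T(z)=\log\det(n^{-1}X_S^\top X_S)/\log(1/\ell)$, where $S$ is the support of $z$. Indeed, adding a column multiplies the determinant by a number in $[\ell,1]$. So determinant priors with a power of either sign are covered.

\begin{thm}
\label{thm:continuum}
Under Assumptions~\ref{asmp:sep} and \ref{asmp:lip}, let $0<u_0<u$ and $D=u^2-u_0^2$. There is a selector $\hat z$ such that, for every $\beta\in B$,
\[ \prob_{\beta,u}(\hat z\ne\sgn\beta)\le\prob_{\beta,u_0}\Bigl\{\sup_\lambda\pi_\lambda(\sgn\beta\mid Y)\le\tfrac12\Bigr\}+2\lceil16\Lambda/D\rceil^ke^{-D/4}. \]
\end{thm}

\begin{proof}
See Appendix~\ref{ss:proofcontinuum}.
\end{proof}

If $u^2\asymp\log p$, $\Lambda=O(\log p)$ and $k=o(\log p)$, the last term vanishes for a suitable $D=o(u^2)$. Thus $o(\log p)$ hyperparameters can be learned for free at any sparsity.

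\citet{ecap} maximize the marginal likelihood over $\lambda$ and report the median probability model. Empirical and full Bayes selection are known to differ \citep{scottberger}, and in general neither of these two steps has the oracle property.

\begin{prop}
\label{prop:plugin}
There is a sequence of problems with $u\to\infty$, and two priors $\Pi_1,\Pi_2$ on $B$, such that the following holds when $\beta\sim\Pi_1$. The oracle never errs, and the posterior mode under $\Pi=(\Pi_1+\Pi_2)/2$ is consistent. The mode and the median probability model under the prior with the larger marginal likelihood err with probability tending to $1/2$. So does the median probability model under $\Pi$.
\end{prop}

\begin{proof}
See Appendix~\ref{ss:proofcontinuum}.
\end{proof}

\section{Stationary designs}
\label{s:stationary}

We now compute the gain from adaptation. Let the rows of $X$ be independent $\nm(0,\Sigma)$ with $\Sigma_{ij}=\varrho(i-j)$. Here $\varrho$ is a fixed, absolutely summable correlation function with a positive spectral density. Assume $n\le p$ and $s\log p=o(n)$, where $s\ge1$ is a known upper bound on the sparsity. For finitely supported sequences on the integers, put $\langle v,v'\rangle_\Sigma=\sum_{i,j}\varrho(i-j)v_iv'_j$, with norm $\|\cdot\|_\Sigma$.

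Fix $m$ and $C$. A {\em shape} is a sequence $v$ supported in $\{1,\ldots,m\}$, with $v_1\ne0$, whose non-zero entries have absolute values in $[1/C,C]$. The shapes form a compact set. Write
\[ \beta=\sigma(2n^{-1}\log p)^{1/2}\gamma. \]
We assume that $\gamma$ is a sum of translated shapes, called {\em clusters}, whose distances from each other and from $1$ and $p$ tend to infinity uniformly. The shapes may all be different.

Let $N_n(v,\epsilon)$ count the clusters whose shape is within $\epsilon$ of $v$ in the maximum norm. The {\em abundance} of $v$ is
\[ a(v)=\lim_{\epsilon\downarrow0}\limsup_{n\to\infty}\frac{\log N_n(v,\epsilon)}{\log p}\in\{-\infty\}\cup[0,1]. \]
This is an upper semicontinuous function. We assume that $\liminf$ gives the same value; a diagonal argument over a countable base of open sets shows that this always holds along a subsequence. Extend $a$ to translates of shapes by invariance, put $a(0)=1$, and let $\mathcal A=\{v:a(v)\ge0\}$.

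\begin{thm}
\label{thm:stationary}
There is a polynomial-time selector, which uses only $(X,Y,\sigma,s)$, for which the following holds.
\begin{enumerate}
\item[(a)] Its error probability tends to zero if
\begin{equation}
\label{eq:boundary}
\|v-v'\|_\Sigma>\sqrt{a(v)}+\sqrt{a(v')}\quad\text{for all $v,v'\in\mathcal A$ with $\sgn v\ne\sgn v'$.}
\end{equation}
\item[(b)] If the reverse strict inequality holds for one such pair, there is a random repositioning of the clusters of $\beta$, with gaps still tending to infinity, under which the success probability of every selector tends to zero. This includes selectors that know $\Sigma$ and the exact shapes of all the clusters.
\end{enumerate}
Probabilities here are also taken over $X$.
\end{thm}

\begin{proof}
See Appendix~\ref{ss:proofstationary}.
\end{proof}

So one selector attains, signal by signal, the boundary of an oracle who knows everything except the positions of the clusters. For $\Sigma=I$ and $p^a$ equal isolated signals, \eqref{eq:boundary} is the familiar condition $|\gamma_j|>1+\sqrt a$. If $s=p^{o(1)}$, it asks only that each cluster have $\|v\|_\Sigma>1$. This is the condition for a scan to locate the cluster \citep[cf.][]{jcl}, and resolving its individual variables costs nothing more at first order. The selector competes with all sliding-window rules, an idea from universal denoising \citep{dude}.

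\appendix

\section{Technical details}

\subsection{Preliminary lemmas}

The first lemma shows that the bound of \citet{gallager} for orthogonal signals holds for arbitrary separated convex hypotheses.

\begin{lem}
\label{lem:test}
Let $\alpha\in[1/2,1)$ and $\nu=1/\alpha-1$, and let $q\ge0$ satisfy $\sum_zq(z)\le1$. Under Assumption~\ref{asmp:sep}, for each $u>0$ there is a selector with
\[ \prob_{\beta,u}(\hat z\ne z)\le q(z)^{-\nu}\exp\{1-(1-\alpha)u^2\}\qquad\text{whenever $\beta\in B_z$ and $q(z)>0$.} \]
\end{lem}

\begin{proof}
{\em Reduction to a Bayes problem.} Randomized selectors form a convex, weak$^*$ compact subset of $L^\infty(\RR^n)^{\Z}$, on which each error probability is affine and continuous. It therefore suffices to meet the bound on an arbitrary finite set of $\beta$. By the minimax theorem, it then suffices to show that, for each probability measure $w$ on this finite set, the Bayes risk for the loss $q(z)^\nu1\{\hat z\ne z\}$ is at most $\exp\{1-(1-\alpha)u^2\}$.

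Let $\mu_z$ be $q(z)^\nu$ times the image under $X$ of the restriction of $w$ to $B_z$, and discard the $z$ with $\mu_z=0$. For a standard Brownian motion $W$ in $\RR^n$, define
\[ f_z(t)=\int\exp\{\langle\theta,W_t\rangle-t\|\theta\|^2/2\}\,\mu_z(d\theta). \]
The Bayes risk at noise variance $1/t$ is
\[ R(t)=\E\Bigl\{\sum_zf_z(t)-\max_zf_z(t)\Bigr\}. \]
It is non-increasing, since each $f_z$ is a martingale.

\smallskip
{\em A potential function.} Put $N=(\sum_zf_z^\alpha)^{1/\alpha}$ and $\omega_z=(f_z/N)^\alpha$, so that $\omega$ is a probability vector. H\"older's inequality gives
\[ N(0)^\alpha=\sum_zq(z)^{1-\alpha}w(B_z)^\alpha\le1. \]
We have $df_z=f_z\langle m_z,dW\rangle$, where $m_z(t)$ is a weighted average of the atoms of $\mu_z$. By convexity $m_z(t)\in XB_z$, so $\|m_z-m_{z'}\|\ge d$ for $z\ne z'$. Also
\[ f_zf_{z'}\frac{\partial^2N}{\partial f_z\,\partial f_{z'}}=(1-\alpha)N\bigl(\omega_z\omega_{z'}-\omega_z1\{z=z'\}\bigr). \]
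By It\^o's formula, the drift of $N$ is
\[ -\frac{1-\alpha}{4}N\sum_{z,z'}\omega_z\omega_{z'}\|m_z-m_{z'}\|^2\le-\kappa N\Bigl(1-\sum_z\omega_z^2\Bigr),\qquad\kappa=\frac{(1-\alpha)d^2}4. \]
The stochastic integral is a true martingale, because the $m_z$ are bounded and the $f_z$ have locally bounded moments of all orders. Hence the non-negative function $\Psi(t)=\E(N-\sum_zf_z)$ satisfies $\Psi(0)\le1$ and
\begin{equation}
\label{eq:drift}
\Psi'(t)\le-\kappa\,\E\Bigl\{N\Bigl(1-\sum_z\omega_z^2\Bigr)\Bigr\}.
\end{equation}

\smallskip
{\em Two bounds on the drift.} Since $f_z=N\omega_z^{1/\alpha}$ and $1<1/\alpha\le2$, we have $N\omega_z^2\le f_z\le N\omega_z$. The first of these inequalities turns \eqref{eq:drift} into $\Psi'\le-\kappa\Psi$, so $\Psi(t)\le e^{-\kappa t}$. The second gives
\[ N\Bigl(1-\sum_z\omega_z^2\Bigr)\ge N\bigl(1-\max_z\omega_z\bigr)\ge\sum_zf_z-\max_zf_z, \]
so $\Psi'\le-\kappa R$. For $t\ge1/\kappa$, it follows that
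\[ R(t)\le\kappa\int_{t-1/\kappa}^tR(t')\,dt'\le\Psi(t-1/\kappa)\le e^{1-\kappa t}. \]
For $t<1/\kappa$ the same bound holds, because $R(t)\le N(0)\le1$. Finally, $t=1/\sigma^2$ gives $\kappa t=(1-\alpha)u^2$.
\end{proof}

The second lemma says that the posterior mode is unlikely to miss any one configuration named in advance, whatever the prior and however many rivals there are.

\begin{lem}
\label{lem:mode}
Under Assumption~\ref{asmp:sep}, for every prior $\Pi$, every $z\in\Z$ and every $u>0$,
\[ \int_{B_z}\prob_{\beta,u}(\hat z_\Pi\ne z)\,\Pi(d\beta)\le\frac1{\sqrt{2\pi}\,u}+2\Pi(B^c). \]
\end{lem}

\begin{proof}
Assume $\Pi(B_z)>0$. For each $z'\in\{-1,0,1\}^p$, let $f_{z'}$ and $g_{z'}$ be the sub-probability densities of $Y$ on the events $\{\sgn\beta=z',\beta\in B\}$ and $\{\sgn\beta=z',\beta\notin B\}$. If the mode is $z'\ne z$, then $f_z\le2f_{z'}$ or $f_z\le2g_{z'}$. The integrals of $f_z$ over the sets of the second kind sum to at most $2\Pi(B^c)$.

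For the first kind, we may assume $z'\in\Z$ and $\Pi(B_{z'})>0$. By convexity there is a unit vector $e$ with $\langle\theta'-\theta,e\rangle\ge d$ for all $\theta\in XB_z$ and $\theta'\in XB_{z'}$. The gradient of $G=\log(f_{z'}/f_z)$ is $\sigma^{-2}$ times a difference of two posterior means, one in each set. So $G$ increases in the direction $e$ at rate at least $d/\sigma^2$. On every line parallel to $e$, the function $e^{-G}1\{G\ge-\log2\}$ therefore has integral at most $2\sigma^2/d$. A one-dimensional Gaussian density is at most $(2\pi\sigma^2)^{-1/2}$, so
\[ \int_{\{f_z\le2f_{z'}\}}f_z=\int e^{-G}1\{G\ge-\log2\}f_{z'}\le\frac{2\sigma}{\sqrt{2\pi}\,d}\,\Pi(B_{z'}). \]
Summing over $z'$ completes the proof.
\end{proof}

We also use the reverse hypercontractive inequality. Let $Z$ be a standard Gaussian vector, and write $\|f\|_a=\{\E f(Z)^a\}^{1/a}$ and $T_cf(x)=\E f(cx+\sqrt{1-c^2}\,Z)$.

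\begin{lem}[\citealp{borell}]
\label{lem:borell}
If $f\ge0$, $\nu>0$, $0<\theta<1$ and $0\le c\le\{(1-\theta)/(1+\nu)\}^{1/2}$, then $\|T_cf\|_{-\nu}\ge\|f\|_\theta$.
\end{lem}

\subsection{Proofs of Theorem~\ref{thm:main} and Proposition~\ref{prop:sharp}}
\label{ss:proofmain}

Put $\alpha=\max(r/u,1/2)$, $\nu=1/\alpha-1$ and $r_0=u_0+\sqrt L$. Direct substitution shows that
\[ \nu r^2-(1-\alpha)u^2=-E(u,r). \]
If $u_0=0$, the list uses no data. The theorem then follows from Lemma~\ref{lem:test} with $q(z)=\prob(z\in\LL)/K$, since $q(\sgn\beta)\ge e^{-r^2}$ on $A$.

Now let $u_0>0$, and split the data with $u_1^2=u_0r_0/\alpha$. This is possible because $u_0^2<u_1^2\le ru<u^2$. Define $q$ by \eqref{eq:prior}, and round each positive weight down to an integer power of $1.1$. Apply to $Y_2$ the selector of Lemma~\ref{lem:test} for the rounded weights. These take countably many values, so the resulting rule is measurable.

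Fix $\beta\in A$, and let $z=\sgn\beta$. Since $Y_2$ is independent of $Y_1$, $\nu\le1$ and $1.1e<3$,
\begin{equation}
\label{eq:cond}
\prob_{\beta,u}(\hat z\ne z)\le3\,\E\{q(z)^{-\nu}\}\exp\{-(1-\alpha)(u^2-u_1^2)\}.
\end{equation}
Let $\sigma_i=d/(2u_i)$ and $f(x)=\prob\{z\in\LL(X\beta+\sigma_0x)\}$. Then $0\le f\le1$ and $\E f(Z)\ge e^{-L}$. Writing $Y_1=X\beta+\sigma_1Z$, we have $q(z)=T_cf(Z)/K$ with $c=\sigma_1/\sigma_0=u_0/u_1$. For $\theta=\sqrt L/r_0$,
\[ c^2=\alpha u_0/r_0=(1-\theta)/(1+\nu). \]
Lemma~\ref{lem:borell} and the inequality $f^\theta\ge f$ give $\|T_cf\|_{-\nu}\ge e^{-L/\theta}$. Hence
\[ \E\{q(z)^{-\nu}\}\le\exp\{\nu(\log K+r_0\sqrt L)\}. \]
Also $(1-\alpha)u_1^2=\nu u_0r_0$. The total exponent in \eqref{eq:cond} is therefore at most
\[ \nu\{\log K+r_0(\sqrt L+u_0)\}-(1-\alpha)u^2=\nu r^2-(1-\alpha)u^2=-E(u,r). \]
This proves Theorem~\ref{thm:main}. \qed

\medskip
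For Proposition~\ref{prop:sharp}, take $K=\lceil e^{a_2t^2}\rceil$, $M=\lceil e^{(a_0+a_1)^2t^2}\rceil$, $p=KM$ and $X=I_p$. Let $\Z$ consist of the coordinate vectors $e_1,\ldots,e_p$, so that $d=\sqrt2\,b$ and $b/\sigma=\sqrt2\,u$. Divide the coordinates into $K$ groups of size $M$, and list the largest coordinate of $Y$ in each group. For every $\beta\in B$, the list contains the truth with probability at least
\[ \Phi\bigl(\sqrt2\,u_0-\sqrt{2\log M}\bigr)\,\Phi\bigl(\sqrt{2\log M}\bigr)^M=\exp\{-a_1^2t^2+o(t^2)\}. \]
Call this number $e^{-L}$. Then $A=B$ and $r^2=\log p+o(t^2)$.

Under the uniform prior on $\{be_j\}$, the Bayes rule picks the largest coordinate. Its error is $\prob(\max_{j<p}Z_j>Z_p+\sqrt2\,u)$, for independent standard normal $Z_j$. This tends to one if $\lim u/r<1$. If $\lim u/r>1$, put $y=\max(r,u/2)$. The error is at least
\[ \prob\{Z_p\le\sqrt2(y-u)\}\,\prob\Bigl(\max_{j<p}Z_j>\sqrt2\,y\Bigr)=\exp\{-(u-y)^2-(y^2-r^2)+o(t^2)\}, \]
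which is $\exp\{-E(u,r)+o(t^2)\}$. Theorem~\ref{thm:main} gives the matching upper bound. \qed

\subsection{Proof of Theorem~\ref{thm:zeroone}}
\label{ss:proofzeroone}

Random guessing shows that $\psi_\Theta(u)\ge1/|\Z|$. Define
\[ u^\star=\inf_{u\ge0}\Bigl[u+\sqrt{\log\{1/\psi_\Theta(u)\}}\Bigr]. \]
The bound for $u\le u^\star$ is immediate. For any $r>u^\star$, there are $u_0$ and $L$ with $u_0+\sqrt L=r$ and $\psi_\Theta(u_0)>e^{-L}$. Some selector, viewed as a list with $K=1$, then has $\Theta\subseteq A$. Theorem~\ref{thm:main} gives $\psi_\Theta(u)\ge1-3e^{-E(u,r)}$ for $u>r$. Letting $r\downarrow u^\star$ proves the second bound.

For the union, put $u_0=\max_ku^\star(\Theta_k)+2$. Then $\psi_{\Theta_k}(u_0)\ge1-3e^{-2}>e^{-1}$ for each $k$. Choose for each $k$ a selector with success probability at least $e^{-1}$ on $\Theta_k$, and list their outputs. Theorem~\ref{thm:main} with $L=1$ gives success probability above $e^{-1}$ on the union at level $r+2$. By the definition of $u^\star$, the critical level of the union is at most $r+3$, as claimed. \qed

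\subsection{Proof of Theorem~\ref{thm:bayes}}
\label{ss:proofbayes}

For the analysis only, split the data with $u_1=r+x/2$, so that $u_2^2\ge ux/2$. Let $\tilde z(Y_1)$ be the selector of Theorem~\ref{thm:main} at level $u_1$. Under the joint law of $\beta$ and the data,
\[ \prob(\beta\in A,\ \hat z_\Pi\ne\sgn\beta)\le\prob(\beta\in A,\ \tilde z\ne\sgn\beta)+\prob(\beta\in B_{\tilde z},\ \hat z_\Pi\ne\tilde z). \]
The first term is at most $3e^{-x^2/8}$. For the second, condition on $Y_1$. Then $\tilde z$ is fixed. By sufficiency of $Y$, the selector $\hat z_\Pi$ is a posterior mode for the prior $\Pi(\cdot\mid Y_1)$ and the data $Y_2$. Lemma~\ref{lem:mode} bounds the conditional probability by $(\pi ux)^{-1/2}+2\Pi(B^c\mid Y_1)$. Taking expectations gives \eqref{eq:bayes}.

For \eqref{eq:hier}, let the list consist of those oracle modes $\hat z_{\Pi_k}$ at level $u_0$ that lie in $\Z$. On $B\setminus A$, each oracle succeeds with probability less than $e^{-L}$, so $\Pi_k(B\setminus A)\le e_k+e^{-L}$. Thus
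\[ (\hat e_k-e_k)_+\le e^{-L}+\Pi_k(B^c)+\int_A\prob_{\beta,u}(\hat z_\Pi\ne\sgn\beta)\,\Pi_k(d\beta). \]
Average over $k$ and apply \eqref{eq:bayes}. \qed

\subsection{Proofs of Theorem~\ref{thm:continuum} and Proposition~\ref{prop:plugin}}
\label{ss:proofcontinuum}

Run the tournament of Section~\ref{ss:tournament} on the list of all $z'$ such that $\pi_\lambda(z'\mid Y_1)>1/2$ for some $\lambda$. Call such a $\lambda$ a witness for $z'$. The first term in the theorem is the probability that the true configuration $z$ is missing. By the left side of \eqref{eq:tournament}, it remains to bound $\sum_{z'\in\LL\setminus\{z\}}e^{-Dh(z,z')/2}$.

Cover the parameter set by $\lceil16\Lambda/D\rceil^k$ cubes of side $D/8$. Fix a cube, and let $F$ be the set of $z'\ne z$ that have a witness in it. If $F$ is non-empty, let $z_1\in F$ minimize $h(z,\cdot)$, and let $\lambda_1$ be its witness in the cube. For $z'\in F$ with witness $\lambda'$ in the cube,
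\[ \frac{\pi_{\lambda_1}(z'\mid Y_1)}{\pi_{\lambda_1}(z_1\mid Y_1)}=\frac{\pi_{\lambda'}(z'\mid Y_1)}{\pi_{\lambda'}(z_1\mid Y_1)}\,e^{\langle\lambda_1-\lambda',\,T(z')-T(z_1)\rangle}\ge e^{-Dh(z',z_1)/8}\ge e^{-Dh(z,z')/4}. \]
The left side sums over $F$ to at most $2$. Since $h(z,z')\ge1$, we get $\sum_{z'\in F}e^{-Dh(z,z')/2}\le2e^{-D/4}$. Summing over the cubes proves Theorem~\ref{thm:continuum}. \qed

\medskip
For Proposition~\ref{prop:plugin}, take $\sigma=1$ and the columns $x_0=e_0$ and $x_j=e_0+e_j$ for $1\le j\le N$. Let $b\to\infty$ with $b^2=o(\log N)$. Let $\Pi_1$ be the point mass at zero. Under $\Pi_2$, set $\beta_0=b$ and $\beta_J=-b$ for a uniform $J\in\{1,\ldots,N\}$, with all other coefficients zero. For the $N+1$ configurations involved, $d=b$.

When $\beta=0$, the ratio of the marginal likelihoods is
\[ Q=N^{-1}\sum_{j=1}^Ne^{-bY_j-b^2/2}. \]
The summands are independent, with mean $1$, variance $e^{b^2}-1$ and third moment $e^{3b^2}=N^{o(1)}$. The Berry--Esseen theorem gives $\prob(Q>1)\to1/2$. On this event, the plug-in rule chooses $\Pi_2$, under which variable $0$ is always included. Under $\Pi$, that variable has inclusion probability $Q/(1+Q)>1/2$. On the event $Q<1$, all three rules are correct.

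Finally, under $\Pi$ the largest posterior odds of a false configuration against the truth are $\max_jN^{-1}e^{-bY_j-b^2/2}$. This tends to zero in probability, since $b\sqrt{\log N}=o(\log N)$. \qed

\subsection{Proof of Theorem~\ref{thm:stationary}}
\label{ss:proofstationary}

Put $\hat\Sigma=X^\top X/n$ and $\xi=X^\top\eps/(\sigma\sqrt{2n\log p})$. Bernstein's inequality and a union bound give
\begin{equation}
\label{eq:bern}
\max_{i,j}|\hat\Sigma_{ij}-\Sigma_{ij}|=o_p(1),\qquad\|(\hat\Sigma-\Sigma)\gamma\|_\infty=O_p\bigl(\sqrt{s\log p/n}\bigr)=o_p(1).
\end{equation}
Given $\eps$, the vector $\xi$ is centered Gaussian with covariance $\{1+o_p(1)\}\Sigma/(2\log p)$. In particular $\|\xi\|_\infty=O_p(1)$. These facts remain true if the noise variance is multiplied by $1+o(1)$.

\subsubsection*{Part (a)}

{\em The selector.} Let $\Z$ contain all configurations of size at most $s$, and take $b=\sigma(\log p)^{1/4}n^{-1/2}$. Then $\beta\in B$ for large $n$. Split the data with $1-\tau=(\log p)^{-1/4}$, and put $V=X^\top Y_1/(\sigma\sqrt{2n\log p})$.

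A {\em window rule} is specified by an integer $M$ and two disjoint sets $U_+,U_-\subset\RR^{2M+1}$, each a finite union of boxes with rational corners. It gives coordinate $i$ the sign $\pm1$ if $V^{(i)}=(V_{i-M},\ldots,V_{i+M})$ lies in $U_\pm$. It gives zero otherwise, or if the window does not fit. Enumerate these rules by description length. Our selector is the tournament on those outputs of the first $K=\lfloor\log\log p\rfloor$ rules that lie in $\Z$. It runs in polynomial time.

The standard bound on the least singular value of a Gaussian matrix, with a union bound over supports of size $2s$, shows that we may take $d^2\gtrsim nb^2$ with probability tending to one. Then $(1-\tau)u^2\gtrsim(\log p)^{1/4}$, and \eqref{eq:tournament} tends to zero. So it suffices to find one fixed window rule that is consistent.

\smallskip
{\em Three separated sets.} Let $\Sigma_M$ be the covariance matrix of a window, and give $\RR^{2M+1}$ the norm $|y|=(y^\top\Sigma_M^{-1}y)^{1/2}$. Let $Jv$ be the restriction of $\Sigma v$ to $[-M,M]$. If $v$ is supported in $[-M,M]$, the inner product of $Jv$ and $Jv'$ is $\langle v,v'\rangle_\Sigma$ for every $v'$. For $\iota\in\{-1,0,1\}$, define the bounded set
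\[ H_\iota=\bigcup_{v\in\mathcal A:\ \sgn v_0=\iota}\bigl\{y:|y-Jv|\le\sqrt{a(v)}\bigr\}. \]
We claim that, for large $M$, these sets are at positive distance from each other.

By \eqref{eq:boundary} with $v'=0$, compactness and semicontinuity, there is $\delta_0>0$ such that $\|v\|_\Sigma\ge\sqrt{a(v)}+1+2\delta_0$ for all non-zero $v\in\mathcal A$. Take $v,v'\in\mathcal A$ with $v_0\ne0$ and $\sgn v'_0\ne\sgn v_0$. Then $v$ is supported in $[-m,m]$. Choose $M\ge m$ so large that $|\langle v,v'\rangle_\Sigma|\le\delta_0\|v\|_\Sigma$ for all such pairs in which $v'$ is not supported in $[-M,M]$. For these pairs,
\[ |Jv-Jv'|\ge\|v\|_\Sigma-\delta_0\ge\sqrt{a(v)}+\sqrt{a(v')}+\delta_0. \]
The remaining pairs form a compact set on which $|Jv-Jv'|=\|v-v'\|_\Sigma$. There \eqref{eq:boundary} holds with a uniform margin, by semicontinuity. This proves the claim.

\smallskip
{\em The windows fall in the right sets.} Let $\xi$ now refer to the noise in $Y_1$, and let $v^{(i)}$ be the cluster nearest to $i$, translated so that $i$ becomes the origin. By \eqref{eq:bern}, the summability of $\varrho$ and the growing gaps,
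\[ V^{(i)}=Jv^{(i)}+\xi^{(i)}+o_p(1)\quad\text{uniformly in }i. \]
The chi-square tail bound shows that, for any $\delta>0$ and any fixed set of at most $p^{a+o(1)}$ positions, $\max_i|\xi^{(i)}|^2\le a+\delta$ with probability tending to one.

Fix $\delta\in(0,1/C)$. Choose $M'$ so that $|Jv^{(i)}|\le\delta$ when $i$ is farther than $M'$ from all clusters. With probability tending to one, all such positions have $|V^{(i)}|\le1+3\delta$; note that $H_0$ contains the unit ball. For the other positions, cover the shapes by finitely many balls of radius at most $\delta$, such that a ball with center $v$ eventually contains the shapes of at most $p^{a(v)+\delta}$ clusters. A ball with $a(v)=-\infty$ eventually contains none. Shapes in one ball have the same signs, and each cluster accounts for a bounded number of positions. The tail bound thus gives $|\xi^{(i)}|^2\le a(v)+2\delta$ at all positions associated with that ball.

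Since $\delta$ is arbitrary, the largest distance from $V^{(i)}$ to $H_{\sgn\gamma_i}$ tends to zero in probability. By the claim, there are disjoint finite unions of rational boxes $U_\pm$ that contain neighborhoods of $H_{\pm1}$ and avoid a neighborhood of $H_0$. This window rule is consistent.

\subsubsection*{Part (b)}

Suppose that $\Delta=\|v-v'\|_\Sigma<\sqrt{a(v)}+\sqrt{a(v')}$. Choose $M$ so that $[-M,M]$ contains both supports, and fix a small $\epsilon>0$. Call an interval of $2M+1$ coordinates a {\em site}.

Choose disjoint non-empty families $I$ and $I'$ of at least $p^{a(v)-\epsilon}$ and $p^{a(v')-\epsilon}$ sites. The restriction of $\gamma$ to each site in $I$ is to be within $\epsilon$ of $v$, and to each site in $I'$ within $\epsilon$ of $v'$. Each site contains one whole cluster or none, and its distance from the other sites, the other clusters and the endpoints tends to infinity. Such families exist by the definition of abundance. For the zero sequence, use empty sites spaced about $\log p$ apart, which is possible because $s\log p=o(p)$. If the two families draw on the same clusters, divide those clusters between them; at least one abundance is positive, and a family with abundance zero needs only one site.

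Permute the contents of the sites in $I\cup I'$ uniformly at random. Condition on the permutation, and let $\gamma$, $I$ and $I'$ now refer to the new positions. The log-likelihood ratio of $\gamma+\eta$ against $\gamma$ is
\begin{equation}
\label{eq:llr}
2\log p\,\bigl(\langle\xi,\eta\rangle-\tfrac12\eta^\top\hat\Sigma\eta\bigr).
\end{equation}
For a site $i$, put $G_i=\langle\xi^{(i)},v'-v\rangle$, with the ordinary inner product. If $\eta$ exchanges the contents of $i\in I$ and $i'\in I'$, then \eqref{eq:llr} equals
\[ 2\log p\,\{G_i-G_{i'}-\Delta^2+O(\epsilon)+o_p(1)\}, \]
uniformly over $i$ and $i'$, on an event of probability tending to one.

Given $\eps$, the $G_i$ are centered Gaussian with common variance $\{1+o_p(1)\}\Delta^2/(2\log p)$, and their correlations tend to zero uniformly. Slepian's inequality gives
\[ \max_{i\in I}G_i-\min_{i'\in I'}G_{i'}\ge\Delta\bigl\{\sqrt{(a(v)-\epsilon)_+}+\sqrt{(a(v')-\epsilon)_+}\bigr\}-o_p(1). \]
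For small $\epsilon$, there is therefore $c>0$ such that, with probability tending to one, some exchange multiplies the likelihood by at least $p^c$. Call a permutation {\em improvable}, for given data, if such an exchange exists.

Fix the data and a configuration $z$. Map each improvable permutation with configuration $z$ to one obtained from it by an improving exchange. The map is injective, because the new configuration differs from $z$ at exactly the two exchanged sites. So these permutations have total posterior probability at most $p^{-c}$. Every selector thus succeeds with probability at most $p^{-c}+o(1)$. \qed

\subsection{Details for Section~\ref{ss:example}}
\label{ss:proofexample}

The run has abundance zero, so \eqref{eq:boundary} reduces to $c^2\sum_{i,j}\rho^{|i-j|}>1$.

For \eqref{eq:bss}, let $j$ be an interior coordinate of a run. Let $k$ maximize $\xi_k$ among the coordinates at distance at least $\log p$ from the runs, so that $\xi_k\to1$ in probability. Put
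\[ \eta=e_k-c\Bigl\{e_j-\frac{\rho}{1+\rho^2}(e_{j-1}+e_{j+1})\Bigr\}. \]
The support of $\gamma+\eta$ is the true support with $j$ replaced by $k$. By \eqref{eq:llr}, its log-likelihood ratio against $\gamma$ is
\[ \Bigl\{1-c^2\frac{1-\rho^2}{1+\rho^2}+o_p(1)\Bigr\}\log p. \]
Refitting the true support gains only $O_p(1)$. Under \eqref{eq:bss}, a false model of the correct size therefore has a residual sum of squares that is smaller by a positive multiple of $\sigma^2\log p$.

In the setting of the theorems of \citet{ecap}, $\lambda$, the prior spread $g$ and the likelihood power $\alpha$ are fixed, and the shrinkage factor obeys their Assumption~2. Their marginal likelihood formula then shows that the log posterior odds of these two models equal $\alpha/(2\sigma^2)$ times the difference in residual sums of squares, up to $O_p(1)$. So the posterior mass of the true model tends to zero.

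\end{document}
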